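# Voronoi Cells Decide Which Tori Embed in Gaussian Mixtures Without Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the dimension of the components limits the geometry that Gaussian mixtures can represent. Kratsios, Debarnot and Dokmanić showed that probabilistic transformers embed data from a compact manifold with bounded distortion, and that trivariate mixtures carry the square root of every finite metric with distortion arbitrarily close to one. For data from a flat torus, we determine when the metric itself can be kept. For $d\ge2$, the finite subsets of $\mathbb R^m/\Lambda$ embed in $d$-variate mixtures with distortion arbitrarily close to one if and only if the Voronoi cell of $\Lambda$ splits into Voronoi cells of dimension at most $d(d+3)/2$. For the Wasserstein space over $\mathbb R^N$, $N\ge3$, the threshold is $N$. Thus $\mathbb R^3$ suffices exactly when the cell is a zonotope, while the $E_8$ and Leech tori need exactly $\mathbb R^8$ and $\mathbb R^{24}$. Univariate mixtures represent every flat torus of dimension at most three, and exactly the zonotopal ones in dimension four.

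## 1 Introduction

Many datasets are periodic. Phases, torsion angles and positions in a crystal all live on flat tori. A feature map for such data should preserve the geodesic distance, and a Euclidean feature map cannot. The circle already forces distortion $\pi/2$ (Linial and Magen, 2000), and for general tori the loss grows with the dimension (Khot and Naor, 2006).

Kratsios, Debarnot and Dokmanić (2022), henceforth KDD, propose a different representation space: Gaussian mixtures with the transport metric of Delon and Desolneux (2020). They prove that datasets from a compact manifold embed in univariate mixtures with an unspecified constant distortion. Building on Andoni, Naor and Neiman (2018), they also obtain distortion $1+\varepsilon$ for every finite metric, using trivariate components and replacing the metric by its square root.

### 1.1 What Does the Dimension of the Components Buy?

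One would like both guarantees at once: the true geodesic distance, and distortion $1+\varepsilon$. Curvature rules this out for general metrics, in all dimensions simultaneously (Andoni et al., 2018). Flat spaces have no such obstruction. Indeed, Zolotov (2017) showed that compact flat manifolds and Wasserstein spaces over Euclidean spaces have the same finite subsets up to distortion $1+\varepsilon$, when dimensions are unrestricted. This is the closest earlier result that we know, and it does not identify the dimension that a given space needs.

### 1.2 Summary of Contributions

We find that dimension for flat tori. It is governed by an invariant from Voronoi's reduction theory, which we call the *splitting rank*. The lower bound holds for every feature map, with any number of components and any weights, and a construction matches it. In particular, every increase in the Gaussian dimension admits new tori.

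KDD also ask how proper Gaussian components, rather than point masses, can be exploited in the univariate case. On tori of dimension at most three, we show that they lower the distortion from at least $\pi/2$ to $1+\varepsilon$.

## 2 Geometric Background

### 2.1 Flat Tori and Their Voronoi Cells

Lattices have full rank throughout. A lattice $\Lambda\subset\mathbb R^m$ defines the torus $\mathbb T_\Lambda=\mathbb R^m/\Lambda$, with distance $d_\Lambda(u,u')=\min_{\lambda\in\Lambda}|u-u'-\lambda|$. Its Voronoi cell is
$$\operatorname{Vor}(\Lambda)=\{y:\ 2\langle y,\lambda\rangle\le|\lambda|^2\text{ for all }\lambda\in\Lambda\}.$$

**Definition (Splitting Rank).** A *splitting* of $\Lambda$ is a finite family of linear surjections $A_i:\mathbb R^m\to\mathbb R^{n_i}$, $n_i\ge1$, such that each $A_i\Lambda$ is a lattice and
$$\sum_iA_i^\top A_i=I,\qquad \operatorname{Vor}(\Lambda)=\sum_iA_i^\top\operatorname{Vor}(A_i\Lambda).\tag{1}$$
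The second sum is a Minkowski sum. The *splitting rank* $\rho(\Lambda)$ is the least value of $\max_in_i$ over all splittings.

The identity map is a splitting, so $\rho(\Lambda)\le m$. The first identity in (1) always implies the inclusion "$\supseteq$" in the second.

A *zonotope* is a Minkowski sum of segments. A finite spanning family $(\chi_e)_{e\in E}$ of nonzero vectors of the dual lattice is *unimodular* if any $m$ independent members form a basis of that lattice. Put
$$Z=\{(\langle\chi_e,v\rangle)_{e\in E}:v\in\mathbb R^m\}\subseteq\mathbb R^E.$$
We use three classical facts.

- **(Z1)** $\operatorname{Vor}(\Lambda)$ is a zonotope if and only if $|v|^2=\sum_ec_e\langle\chi_e,v\rangle^2$ for some unimodular family and some $c_e>0$. In that case $\operatorname{Vor}(\Lambda)=\sum_ec_e[-\frac12,\frac12]\chi_e$, so the maps $\sqrt{c_e}\langle\chi_e,\cdot\rangle$ form a splitting (Erdahl and Ryshkov, 1994; Erdahl, 1999).
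- **(Z2)** For $m\le3$, every Voronoi cell is a zonotope (see Conway and Sloane, 1992).
- **(Z3)** For $m\le4$ and a unimodular family of pairwise nonparallel vectors, $Z$ is the gradient space of a connected subgraph of $K_5$ or the circulation space of a contraction of $K_{3,3}$ (Danilov and Grishukhin, 1999).

Here edges are oriented. A *gradient* has the form $e\mapsto f(\text{head})-f(\text{tail})$, and the *circulations* are the orthogonal complement of the gradients.

### 2.2 Transport Between Gaussian Mixtures

Let $\mathcal P_2(\mathbb R^N)$ be the quadratic Wasserstein space. Between Gaussians,
$$\mathcal W_2^2\big(\mathcal N(a,SS^\top),\mathcal N(a',S'S'^\top)\big)=|a-a'|^2+\min_{O\in O(d)}\|S-S'O\|_F^2.\tag{2}$$
With this distance, the nondegenerate Gaussians on $\mathbb R^d$ form a Riemannian manifold (Bhatia, Jain and Lim, 2019) of dimension
$$N_d=d(d+3)/2.$$
For $d=1$ it is a Euclidean half-plane.

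The space $\mathcal{GM}_2(\mathbb R^d)$ consists of finite mixtures of possibly degenerate Gaussians. Its metric is the quadratic Wasserstein distance between mixing measures, with ground cost (2).

### 2.3 Distortionless Embeddings

The distortion of an injective map is the product of its Lipschitz constant and that of its inverse. For a representation space $\mathcal R$, set
$$D(\Lambda,\mathcal R)=\sup_{F\subset\mathbb T_\Lambda\text{ finite}}\ \inf_{f:F\to\mathcal R}\operatorname{distortion}(f).$$
We say that the torus *embeds without distortion* if $D(\Lambda,\mathcal R)=1$.

## 3 The Transformer Model

The probabilistic transformer of KDD reads the distances from its input to a set of landmarks. ReLU networks turn these distances into the means, covariance factors and softmax logits of a mixture.

Such a model can compute any map from a finite dataset to $\mathcal{GM}_2(\mathbb R^d)$. Make every data point a landmark, so that the distance vectors are distinct. Split components until all the mixtures have equally many positive weights, and interpolate the parameters. Thus $D(\Lambda,\mathcal{GM}_2(\mathbb R^d))$ is also the best guarantee available to probabilistic transformers of unrestricted size.

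## 4 Main Results

Table 1 lists some values that follow from this section.

| Lattice | Splitting rank | Least $N$ for $\mathcal P_2(\mathbb R^N)$ | Least Gaussian dimension $d$ |
|---|---|---|---|
| Any, with $m\le3$ | 1 | 2 | 1 |
| Zonotopal, $m=4$ | 1 | 2 | 1 |
| Zonotopal, any $m$ | 1 | 2 or 3 | 1 or 2 |
| $D_4$ | 4 | 4 | 2 |
| $E_8$ | 8 | 8 | 3 |
| $D_{10}$ | 10 | 10 | 4 |
| Leech | 24 | 24 | 6 |

*Table 1: Dimensions needed to embed $\mathbb T_\Lambda$ without distortion.*

### 4.1 The Threshold for General Tori

**Theorem 1 (The Splitting Rank Is the Exact Threshold).** *Let $\Lambda$ be a lattice.*

*(a) For $N\ge3$, $D(\Lambda,\mathcal P_2(\mathbb R^N))=1$ if and only if $\rho(\Lambda)\le N$.*

*(b) For $d\ge2$, $D(\Lambda,\mathcal{GM}_2(\mathbb R^d))=1$ if and only if $\rho(\Lambda)\le d(d+3)/2$.*

*The "only if" statements hold for all $N,d\ge1$.*

The dimension of the torus does not enter the criterion.

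**Corollary 2 (Three Dimensions Represent Exactly the Zonotopes).** *$D(\Lambda,\mathcal P_2(\mathbb R^3))=1$ if and only if $\operatorname{Vor}(\Lambda)$ is a zonotope.*

For example, this covers the lattices $A_m$ and $A_m^*$ for every $m$.

### 4.2 Guarantees for Univariate Mixtures

**Theorem 3 (Distortionless Univariate Embeddings).** *If $D(\Lambda,\mathcal{GM}_2(\mathbb R))=1$, then $\operatorname{Vor}(\Lambda)$ is a zonotope. The converse holds for $m\le4$. It also holds in any dimension if the space $Z$ of the family in (Z1) is the circulation space or the gradient space of a connected graph with a finite planar cover.*

The variances are essential here. Mixtures of point masses on the line lie in $\mathcal P_2(\mathbb R)$, which quantile functions embed isometrically in Hilbert space. Every torus contains an isometric circle, along a shortest lattice vector. So point masses, which are all that the univariate constructions of KDD use, cannot guarantee distortion below $\pi/2$.

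### 4.3 Limits for Tori That Do Not Split

**Proposition 4 (Every Dimension Is Needed).** *Let $m\ge4$, and suppose that all vectors $\pm e_j\pm e_l$, $j\ne l$, are shortest nonzero vectors of $\Lambda\subset\mathbb R^m$. Then $\rho(\Lambda)=m$. Moreover, $\mathbb T_\Lambda$ contains a dataset of $O(m^4)$ points with the following property. If $N<m$, every embedding of it in $\mathcal P_2(\mathbb R^N)$, or in $\mathcal{GM}_2(\mathbb R^d)$ with $N_d=N$, has distortion at least*
$$1+c_0\,(m-N)^2/m^4,$$
*where $c_0>0$ is absolute.*

The hypothesis holds for $D_m=\{x\in\mathbb Z^m:\sum_jx_j\text{ even}\}$, for $E_8$, and for the rescaled Leech lattice. In particular, the square root in the trivariate theorem of KDD cannot be removed even for data from the flat manifold $\mathbb R^{10}/D_{10}$.

## 5 Outline of the Proofs

In a nearly isometric embedding of a flat space, the mixture components move nearly affinely. Each therefore contributes a quadratic form of rank at most $N$ to the squared distance. The main point is that optimality of the transport constrains each of these forms separately.

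Call a positive semidefinite form $q$ on $\mathbb R^m$ *compatible* with $\Lambda$ if
$$\sum_{j=1}^kq(\eta_j)\le\sum_{j=1}^kq(\lambda_j)\tag{3}$$
whenever $\eta_1,\dots,\eta_k$ are lattice points nearest to a common point $y\in\mathbb R^m$, and $\lambda_1,\dots,\lambda_k$ are lattice points with the same sum. Repetitions are allowed.

**Lemma 5 (Key Lemma: Components Carry Compatible Forms).** *Let $\mathcal R$ be $\mathcal P_2(\mathbb R^N)$, or $\mathcal{GM}_2(\mathbb R^d)$ with $N=N_d$. If $D(\Lambda,\mathcal R)=1$, then $|\cdot|^2$ is a finite sum of compatible forms of rank at most $N$.*

**Lemma 6 (Compatible Forms Split the Cell).** *Suppose that $|v|^2=\sum_i|A_iv|^2$, with each $A_i$ surjective and each $|A_i\cdot|^2$ nonzero and compatible. Then $(A_i)$ is a splitting.*

Condition (3) describes the closed L-type cone of Voronoi (1908). Lemma 6 is a version of the additivity of Voronoi cells on such cones (Ryshkov, 1998), and the rigidity of $D_m$ used in Proposition 4 is also known (Baranovskii and Grishukhin, 2001). We include short proofs of both.

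For the converse, we represent $u$ by large finite pieces of the crystals $A_iu+A_i\Lambda$. An isolated crystal with an absorbing boundary lets the transport take a shortcut through a vector of $A_i\Lambda$. We prevent these shortcuts by wiring together the boundaries of many copies of the crystals.

Three borrowed ideas enter this construction. The wires, finely spaced chains of atoms with one gap, are those of Andoni et al. (2018). The averaging over copies adapts the smoothing by which Godefroy and Kalton (2003) lift a normed space into its transportation space. The labelled graphs in the planar case resemble the Kirchhoff graphs of Fehribach (2009).

## 6 Limitations and Possible Improvements

Theorem 1 is a complete classification for $d\ge2$. For $d=1$ and $m\ge5$, we do not determine which zonotopal tori embed, because wires cannot cross in the plane. We have not estimated the number of components, which depends on the dataset and on $\varepsilon$. Finally, the theorems locate the dimension at which distortion disappears, but do not compute the optimal distortion below it.

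## Appendix A Proof Details

### A.1 Proof of Lemma 5

**Step 1: Mixtures as orbits.** In the Gaussian case let $X=\mathbb R^d\times\mathbb R^{d\times d}$, with $H=O(d)$ acting as in (2). Otherwise let $X=\mathbb R^N$ and let $H$ be trivial. Give $X^K$ the norm $\|x\|^2=\sum_i|x(i)|^2$.

An equally weighted mixture of $K$ components is an orbit of the compact group $H^K\rtimes S_K$ in $X^K$. By (2) and Birkhoff's theorem, the distance between two orbits is $\sqrt K$ times the transport distance. It is attained starting from any point of either orbit.

Fix $0<\varepsilon<1$ and embed a fine net of the torus with distortion close to one. Approximate the images by equally weighted mixtures with a common $K$, with nondegenerate covariances in the Gaussian case. Rescale, and assign to each point of the torus the orbit of a nearest net point. This gives orbits $Y_u$, depending on $u\in\mathbb R^m$ modulo $\Lambda$, such that
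$$|\operatorname{dist}(Y_u,Y_{u'})-d_\Lambda(u,u')|\le\varepsilon.\tag{4}$$
Implied constants below may depend on $\Lambda$ and on the vectors named, but not on $\varepsilon$ or $K$.

**Step 2: Components move affinely.** Let $r$ be a quarter of the shortest nonzero length in $\Lambda$. Then $d_\Lambda(u,u')=|u-u'|$ whenever $|u-u'|\le2r$. Fix $x\in Y_0$. For $|u|\le r$, choose $x_u\in Y_u$ nearest to $x$ and put $\xi(u)=x_u-x$.

By (4), $\|\xi(u)\|=|u|+O(\varepsilon)$ and $\|\xi(u)-\xi(u')\|\ge|u-u'|-\varepsilon$. Hence
$$\langle\xi(u),\xi(u')\rangle\le\langle u,u'\rangle+O(\varepsilon).$$
Expanding the square gives
$$\Big\|\sum_jt_j\xi(u_j)\Big\|=O(\sqrt\varepsilon)\qquad\text{if }0\le t_j\le1\text{ and }\sum_jt_ju_j=0.\tag{5}$$

Define a linear map $A:\mathbb R^m\to X^K$ by $A(re_j)=\xi(re_j)$. Apply (5) first to the pair $\pm re_j$, and then to $u$ together with the signed vectors $\pm re_j$ that cancel it. We obtain $\xi(u)=Au+O(\sqrt\varepsilon)$ for $|u|\le r$.

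For $|u|>r$, put $k=\lceil|u|/r\rceil$, $z_0=x$ and $z_1=x_{u/k}$. Choose $z_{j+1}\in Y_{(j+1)u/k}$ nearest to $z_j$. Each step has length at most $|u|/k+\varepsilon$, whereas $\|z_{j+1}-z_{j-1}\|\ge2|u|/k-\varepsilon$. By the parallelogram law, consecutive steps differ by $O(\sqrt\varepsilon)$. Setting $x_u=z_k$, we have for every fixed $u$
$$x_u\in Y_u,\qquad\|x_u-x-Au\|=O(\sqrt\varepsilon).\tag{6}$$

Let $q_i(u)=|(Au)(i)|^2$ for $i\le K$. Then $\sum_iq_i\to|\cdot|^2$ as $\varepsilon\to0$.

Each $q_i$ has rank at most $N$. Indeed, $x$ is a point of $Y_0$ nearest to $x_{re_j}$, so $\xi(re_j)(i)$ is normal to the $H$-orbit of $x(i)$. In the Gaussian case this normal space has dimension $d+d^2-d(d-1)/2=N_d$.

**Step 3: Optimality, one component at a time.** Take $y,\eta_j,\lambda_j$ as in (3). Put $u_1=0$ and $u_{j+1}=u_j+\lambda_j-\eta_j$, so that $u_{k+1}=u_1$. Set
$$a_j=x_{u_j}\in Y_0,\qquad b_j=x_{u_j+y-\eta_j}\in Y_y.$$
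By (6),
$$b_j-a_j=A(y-\eta_j)+O(\sqrt\varepsilon),\qquad b_j-a_{j+1}=A(y-\lambda_j)+O(\sqrt\varepsilon).\tag{7}$$

Kantorovich duality gives $H$-invariant functions $\phi,\psi$ on the components of the two mixtures such that $\phi(a)+\psi(b)\le|a-b|^2$. Their sums over all components add up to $\operatorname{dist}(Y_0,Y_y)^2$. The defects
$$\Delta_j(i)=|a_j(i)-b_j(i)|^2-\phi(a_j(i))-\psi(b_j(i))$$
are nonnegative. Since $|y-\eta_j|=d_\Lambda(0,y)$, (4) and (7) give $\sum_i\Delta_j(i)=O(\sqrt\varepsilon)$. Regrouping the potentials around the cycle shows that, for each $i$,
$$\sum_j|a_j(i)-b_j(i)|^2-\sum_j|a_{j+1}(i)-b_j(i)|^2\le\sum_j\Delta_j(i).$$

Substitute (7). By Cauchy–Schwarz, the absolute errors sum over $i$ to $O(\sqrt\varepsilon)$. The terms involving $y$ cancel, because $\sum_j\eta_j=\sum_j\lambda_j$. Therefore
$$\sum_i\Big(\sum_jq_i(\eta_j)-\sum_jq_i(\lambda_j)\Big)_+=O(\sqrt\varepsilon).\tag{8}$$

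**Step 4: The limit.** Consider the measure $\sum_{q_i\ne0}(\operatorname{tr}q_i)\,\delta_{q_i/\operatorname{tr}q_i}$. It lives on the compact set of positive semidefinite forms of trace one and rank at most $N$, and its mass tends to $m$.

Let $\nu$ be a weak limit along a sequence $\varepsilon\to0$. Then $\int q\,d\nu(q)=|\cdot|^2$. By (8), every form in the support of $\nu$ satisfies every inequality (3). Carathéodory's theorem replaces the integral by a finite positive combination of such forms. ∎

### A.2 Proof of Lemma 6

Let $y$ be a vertex of $\operatorname{Vor}(\Lambda)$ and let $P$ be the set of lattice points nearest to it. Then $0\in P$ and $P$ spans $\mathbb R^m$. Fix $i$ and write $q=|A_i\cdot|^2$.

**Step 1: $A_i\Lambda$ is a lattice.** For $\eta\in P$ and $\lambda\in\Lambda$, apply (3) to $(\eta,0)$ and $(\eta\pm\lambda,\mp\lambda)$. This gives $|\langle A_i\eta,A_i\lambda\rangle|\le|A_i\lambda|^2$. The vectors $A_i\eta$ span $\mathbb R^{n_i}$, so $|A_i\lambda|\le C|A_i\lambda|^2$ with $C$ independent of $\lambda$. Thus $A_i\Lambda$ is discrete, hence a lattice. Counting ranks shows that $\Lambda\cap\ker A_i$ spans $\ker A_i$.

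**Step 2: Splitting the vertex.** Since $0\in P$, we may pad either side of (3) with zeros. Any integer linear relation among elements of $P$ can therefore be used in (3) in both directions. So $q|_P$ respects all such relations, and $q=2\ell$ on $P$ for a linear functional $\ell$.

Any $\lambda\in\Lambda$ satisfies a relation $k\lambda+\sum_j\eta'_j=\sum_j\eta_j$ with $k\ge1$ and $\eta_j,\eta_j'\in P$. Then (3) gives $q(\lambda)\ge2\ell(\lambda)$. It follows that $\ell$ vanishes on $\ker A_i$, and that $\ell=\langle h_i,A_i\cdot\rangle$ with $h_i\in\operatorname{Vor}(A_i\Lambda)$.

For $\eta\in P$,
$$2\Big\langle\sum_iA_i^\top h_i,\eta\Big\rangle=\sum_i|A_i\eta|^2=|\eta|^2=2\langle y,\eta\rangle.$$
Hence $y=\sum_iA_i^\top h_i$. The Minkowski sum in (1) is convex and contains every vertex of $\operatorname{Vor}(\Lambda)$, which proves (1). ∎

### A.3 Crystals and Circuits

Fix a splitting $(A_i)$ and a finite set $F\subset\mathbb T_\Lambda$, and put $L_i=A_i\Lambda$. For each ordered pair $(u,u')$ in $F$, choose $v\in\operatorname{Vor}(\Lambda)$ with $u'=u+v$. Then $d_\Lambda(u,u')=|v|$. Write $v=\sum_iA_i^\top h_i$ with $h_i\in\operatorname{Vor}(L_i)$, and set
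$$g_i=A_iv-h_i,\qquad\kappa_i=|h_i|^2-|g_i|^2=|A_iv|^2-2\langle g_i,A_iv\rangle.$$
Then
$$\sum_iA_i^\top g_i=0,\qquad\sum_i\kappa_i=|v|^2,\qquad|z|^2-2\langle g_i,z\rangle\ge\kappa_i\ \text{ for }z\in A_iv+L_i.\tag{9}$$
The inequality holds because $z-g_i\in h_i+L_i$.

Let $s\ge1$ bound all $|A_iv|$, all $|h_i|$ and the norm of $g=(g_i)_i$, over all pairs. From now on, $O(\cdot)$ refers to a parameter $R\to\infty$ with these data fixed.

A *flow* is a finite list of moves. Moving mass $t$ from $a$ to $b$ costs $t|a-b|^2$ and adds $t(\delta_b-\delta_a)$ to a signed measure. Suppose a flow turns a positive measure $\mu$ into $\mu'$, and no point sends more than its $\mu$-mass. Leaving the remaining mass in place then gives a coupling of the same cost.

**The crystal of type $i$.** Let $B\subset\mathbb R^{n_i}$ be an open ball about $0$ whose radius is a fixed multiple of $R$. Its *ports* are a maximal $2s$-separated subset of $\partial B$. Its *rays* are the sets $\{tp:t\ge1\}$, where $p$ is a port.

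Let $\beta_u$ put mass $\operatorname{covol}(L_i)/\operatorname{vol}(B)$ on each point of $(A_iu+L_i)\cap B$. The total mass is $1+O(1/R)$, and only $O(1/R)$ of it lies within any fixed distance of $\partial B$. For large $R$ the ports affinely span $\mathbb R^{n_i}$. We can therefore add a signed measure on the ports to $\beta_u$ and obtain a signed measure $\sigma_u$ of mass $1$ and first moment $0$.

**Lemma 7 (One Crystal).** *For each pair $(u,u')$ and large $R$, the following hold.*

*(a) A flow of cost $|A_iv|^2+O(1/R)$ turns $\sigma_u$ into $\sigma_{u'}+\tau_i$. Here $\tau_i$ is supported on the ports, and has mass zero and first moment $A_iv+O(1/R)$. Each atom of $\beta_u$ sends exactly its own mass, and otherwise only ports send mass. If $n_i=1$ and the radius is a multiple of the spacing of $L_i$, the first moment is exactly $A_iv$.*

*(b) Let $\Phi_i(z)=2\langle g_i,\hat z\rangle$, where $\hat z$ is the point of $\overline B$ nearest to $z$. There are functions $\theta,\theta'$ vanishing on the rays, with $\int\theta\,d\beta_u+\int\theta'\,d\beta_{u'}=\kappa_i+O(1/R)$, such that*
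$$|a-b|^2\ge\Phi_i(b)-\Phi_i(a)+\theta(a)+\theta'(b).\tag{10}$$
*Here $a$ is any atom of $\beta_u$ or point of a ray, and $b$ is any atom of $\beta_{u'}$ or point of a ray.*

*Proof.* (a) Let $\bar z=z$ for $z\in B$, and otherwise let $\bar z$ be a nearest port. For each $z\in A_iu+L_i$ such that $z$ or $z+A_iv$ lies in $B$, move one atom's mass from $\bar z$ to $\overline{z+A_iv}$. Inside $B$, this replaces $\beta_u$ by $\beta_{u'}$.

The displacement is $A_iv$, except on a mass $O(1/R)$, where it is bounded. This gives the cost. It also gives the first moment of $\tau_i$, which equals the mass-weighted sum of the displacements.

In the one-dimensional case, $t\mapsto\sum_z(\overline{z+t}-\bar z)$ is continuous, and its derivative is $\operatorname{vol}(B)/\operatorname{covol}(L_i)$ outside a discrete set. This gives the exact value.

(b) Call an atom *deep* if it is at distance at least $3s$ from $\partial B$. On deep atoms put $\theta=\kappa_i$ and $\theta'=0$. On the other atoms put $\theta=\theta'=-s^2$. Note that $|\kappa_i|\le s^2$.

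If $a,b\in B$, then $\theta(a)+\theta'(b)\le\kappa_i$, and (10) follows from (9). Otherwise let $t=|\hat a-\hat b|\le|a-b|$, so that
$$|a-b|^2-\Phi_i(b)+\Phi_i(a)\ge t^2-2st.$$
There are three cases.

- If both points lie on rays, then $t=0$ or $t\ge2s$, so the right side is nonnegative.
- If one is a deep atom, then $t\ge3s$, so it is at least $3s^2$.
- If one is an atom that is not deep, it is at least $-s^2$.

Each case gives (10). ∎

A *circuit* is a finite family of crystals $\alpha$, each with a type $i(\alpha)$ and a weight $w_\alpha>0$, where the weights of each type sum to one. Some pairs of ports are joined by *links*, and each link has a *price* $\gamma\ge0$. The *graph* of the circuit has a vertex for each crystal and each port. Its edges are the links, together with an *arm* from each crystal to each of its ports.

**Lemma 8 (Circuits Give Embeddings).** *Let $N\ge\max_in_i$. Suppose that for arbitrarily large $R$ there is a circuit with the following properties.*

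1. *Its graph has a polygonal drawing in $\mathbb R^N$ without crossings, in which the arm to a port $p$ starts in the direction $p\in\mathbb R^{n_i}\subseteq\mathbb R^N$.*
2. *For each pair in $F$, the signed measure equal to $w_\alpha\tau_{i(\alpha)}$ on the ports of each crystal $\alpha$ can be cancelled by moving mass along links, with $\sum(\text{mass}\times\text{price})=O(1/R)$.*
3. *For each pair in $F$, there are constants $C_\alpha$ such that the function $\Phi$, equal to $C_\alpha+\Phi_{i(\alpha)}$ on crystal $\alpha$, changes across each link by at most its price.*

*Then $F$ embeds in the finitely supported measures of $\mathcal P_2(\mathbb R^N)$ with distortion arbitrarily close to one.*

*Proof.* **Step 1: Layout.** On each link, mark an interior point of a straight segment, and subdivide the segment there. Dilate the drawing by a large factor $M$. Centre each crystal, undilated, at its vertex, and delete the parts of its arms inside its ball. On a link of price $\gamma$, delete an open *gap* of length $\sqrt\gamma$ around the marked point.

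For a port $p$, let $\Gamma_p$ consist of what remains of its arm and of the adjoining half-links. This is a connected polygonal set containing $p$.

For a link between $p$ and $p'$, choose a chain of points that runs from $p$ through $\Gamma_p$, jumps the gap, and runs through $\Gamma_{p'}$ to $p'$. Cutting a path of length $\ell$ into $k$ equal parts gives squared steps summing to at most $\ell^2/k$. So the squared steps of the chain can be made to sum to as close to $\gamma$ as we wish.

Let $\beta$ be counting measure on all ports and chain points. Write $\sigma_{\alpha,u}$ for the copy of $\sigma_u$ in crystal $\alpha$, and define
$$\mu_u=\sum_\alpha w_\alpha\sigma_{\alpha,u}+M'\beta.$$
For large $M'$, these are positive measures with a common total mass.

**Step 2: Upper bound.** Run the flow of Lemma 7(a) in each crystal, scaled by its weight. Then carry out each move in property 2 by sending its mass across every step of the corresponding chain.

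The combined flow turns $\mu_u$ into $\mu_{u'}$. If the chains are fine enough, it costs
$$\sum_i|A_iv|^2+O(1/R)=|v|^2+O(1/R).$$
The flow does not depend on $M'$, so it gives a coupling once $M'$ is large.

**Step 3: Lower bound.** On $\Gamma_p$, set $\Phi=\Phi(p)$ and $\theta=\theta'=0$. If $\Gamma_p$ and $\Gamma_{p'}$ touch, they do so on a link of price zero, so the values agree by property 3.

We claim that (10), with $\Phi$ in place of $\Phi_i$, holds for all $a\in\operatorname{supp}\mu_u$ and $b\in\operatorname{supp}\mu_{u'}$.

- If both points lie in one $\Gamma_p$, the right side is zero.
- If both lie in the union of one crystal and the first segments of its arms, use Lemma 7(b).
- If they lie on the two segments adjoining one gap, then $|a-b|^2\ge\gamma\ge\Phi(b)-\Phi(a)$.
- Otherwise they come from disjoint compact pieces of the drawing. Then $|a-b|\to\infty$ uniformly as $M\to\infty$, while the right side stays bounded.

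This proves the claim for large $M$.

Integrate (10) against any coupling. The function $\Phi$ is affine on each closed ball, and $\sigma_{\alpha,u'}-\sigma_{\alpha,u}$ has mass and first moment zero. Hence $\int\Phi\,d(\mu_{u'}-\mu_u)=0$. The cost is therefore at least
$$\sum_i\kappa_i-O(1/R)=|v|^2-O(1/R).$$

Finally, divide all the measures by their common mass. Since $F$ is finite, the distortion is $1+O(1/R)$. ∎

### A.4 Proofs of Theorem 1 and Corollary 2

Necessity follows from Lemmas 5 and 6. For sufficiency in (a), take a splitting with all $n_i\le N$, and use crystals of radius $R$. We build a circuit satisfying Lemma 8.

**Step 1: Addresses.** Let
$$W=\Big\{(z_i)\in\bigoplus_i\mathbb R^{n_i}:\ \sum_iA_i^\top z_i=0\Big\}.$$
Let $\iota_i:\mathbb R^{n_i}\to W$ be the restriction of the orthogonal projection onto $W$. By (9), $g\in W$, so $\langle g,\iota_iz\rangle=\langle g_i,z\rangle$. Also $(A_iv)_i\perp W$, so
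$$\sum_i\iota_iA_iv=0.\tag{11}$$

Let $\nu$ be a finitely supported probability measure on $W$, to be chosen in Step 3. For each type $i$ and each atom $\omega$ of $\nu$, take a crystal of weight $\nu(\{\omega\})$. Give its port $p$ the *address* $\omega+\iota_ip$. Link every two ports of the circuit, at price $2s$ times the distance between their addresses.

**Step 2: Properties 1 and 3.** Draw the crystals and their arms as disjoint stars. Add the links one at a time, each as two segments through a generic middle vertex. A new segment can meet an old one away from its port only if the middle vertex lies in one of finitely many planes. Since $N\ge3$, this can be avoided.

For property 3, take $C_\alpha=2\langle g,\omega\rangle$. Then $\Phi=2\langle g,\text{address}\rangle$ at every port, and $|g|\le s$.

**Step 3: Property 2.** Push each $\tau_i$ forward by $\iota_i$, and let $\tau$ be the sum. It has mass zero. By (11), its first moment is $O(1/R)$.

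By Kantorovich–Rubinstein duality, the least total price in property 2 is
$$2s\sup_f\int f_\nu\,d\tau,\qquad f_\nu(z)=\int f(\omega+z)\,d\nu(\omega),$$
where $f$ ranges over the $1$-Lipschitz functions on $W$.

First evaluate this expression for the Gaussian $\nu=\mathcal N(0,t^2I)$ on $W$. Then $|\nabla f_\nu|\le1$. Putting one derivative on $f$ and one on the density gives $\|\nabla^2f_\nu\|\le1/t$. Taylor's formula at $0$ yields
$$\int f_\nu\,d\tau\le\Big|\int z\,d\tau\Big|+\frac1{2t}\int|z|^2\,d|\tau|.$$
For $t$ large in terms of $R$, this is $O(1/R)$ for all pairs in $F$.

Now replace the Gaussian by a finitely supported measure within $\mathcal W_1$-distance $\zeta$. This changes $f_\nu$ by at most $\zeta$ everywhere, so the bound persists for small $\zeta$. Lemma 8 now proves (a).

**Step 4: Gaussian mixtures.** If $d\ge2$, then $N_d\ge5$. The construction above gives measures supported on one finite subset of $\mathbb R^{N_d}$. Shrink this set and map it into the manifold of nondegenerate Gaussians by normal coordinates. This map has distortion arbitrarily close to one, and so does the induced map on measures. This proves (b). ∎

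*Proof of Corollary 2.* If $\rho(\Lambda)\le3$, then (1) and (Z2) show that $\operatorname{Vor}(\Lambda)$ is a zonotope. If it is a zonotope, then $\rho(\Lambda)=1$ by (Z1). Apply Theorem 1(a). ∎

### A.5 Proof of Theorem 3

Since $N_1=2$, necessity follows from Theorem 1, (1) and (Z2).

For sufficiency, use the splitting $A_e=\sqrt{c_e}\langle\chi_e,\cdot\rangle$. Take a connected planar cover of the given graph, with $k$ sheets, and label its edges by their images in $E$. Circulations lift to circulations, and gradients lift to gradients. If $Z$ is the gradient space, replace the cover by its planar dual, which exchanges the two notions.

In both cases we obtain a plane graph $G$ using each label $k$ times. Read through the labels, elements of $Z$ are circulations on $G$ and elements of $Z^\perp$ are gradients on $G$.

Let $R$ be an integer. On each edge labelled $e$, put a crystal of type $e$, weight $1/k$ and radius $R\sqrt{c_e}$, with its positive port towards the head. Around each vertex of $G$, join the adjacent ports in cyclic order by a path of links of price zero. We check Lemma 8 with $N=2$.

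1. The graph of the circuit is planar. Draw it polygonally, with each crystal vertex inside a straight segment, so that its two arms leave in opposite directions. Rotating a crystal to align with this segment changes nothing in the proof of Lemma 8.
2. By the exact case of Lemma 7(a), $\tau_e$ has masses $\pm\langle\chi_e,v\rangle/(2R)$ at the two ports. The vector $(\langle\chi_e,v\rangle)_e$ is a circulation, so these masses cancel around each vertex at no price.
3. By (9), $(\sqrt{c_e}\,g_e)_e\in Z^\perp$, so it is the gradient of a function $f$ on the vertices of $G$. The function $\Phi_e$ increases by $4R\sqrt{c_e}\,g_e$ from one port to the other. We can thus choose the constants so that $\Phi$ equals $4Rf$ at the ports around each vertex.

Translate the resulting measures into the open upper half-plane, and read $(a,\sigma)$ as $\mathcal N(a,\sigma^2)$. By (2), this preserves transport distances.

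For $m\le4$, merge parallel vectors $\chi_e$ and apply (Z3). The graphs $K_5$ and $K_{3,3}$, and hence their minors, embed in the projective plane. Lifting such an embedding to the sphere gives a finite planar cover. ∎

### A.6 Proof of Proposition 4

Let $\lambda\perp\lambda'$ be two of the vectors $\pm e_j\pm e_l$, and put $y=(\lambda+\lambda')/2$. Every lattice point $z\notin\{\lambda,\lambda'\}$ is at distance at least $\sqrt2$ from both. Hence $\langle z,\lambda\rangle$ and $\langle z,\lambda'\rangle$ are at most $|z|^2/2$, which gives $|z-y|\ge|y|$. So $0,\lambda,\lambda',\lambda+\lambda'$ are all nearest to $y$.

Run Steps 2 and 3 of Section A.1 on the pairs $(0,\lambda+\lambda')$ and $(\lambda,\lambda')$, in both orders, for all such $\lambda,\lambda'$. Let the dataset consist of all points $u$ whose orbits $Y_u$ are used. There are $O(m^4)$ of them. Each has at most four nonzero coordinates and length $O(1)$, so all implied constants are absolute.

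An embedding of this dataset with distortion below $1+\varepsilon$, where $\varepsilon<1$, gives (4) on it with error $O(\varepsilon)$. Writing $q_i(\cdot,\cdot)$ for the bilinear forms, (8) becomes
$$\sum_i|q_i(\lambda,\lambda')|=O(\sqrt\varepsilon).$$

For distinct indices $j,l,j',l'$, every form $q$ satisfies
$$q(e_j)-q(e_l)=q(e_j+e_l,\,e_j-e_l),\qquad4q(e_j,e_l)=\sum_{\pm,\pm}q(e_j\pm e_{j'},\,e_l\pm e_{l'}).$$
So the absolute values of the entries of all the matrices $q_i-q_i(e_1)I$ sum to $O(m^2\sqrt\varepsilon)$.

Since $q_i$ has rank at most $N$, the matrix $q_i-q_i(e_1)I$ has the eigenvalue $-q_i(e_1)$ with multiplicity at least $m-N$. The trace norm of a matrix is at most the sum of the absolute values of its entries. As $\sum_iq_i(e_1)=1+O(\varepsilon)$, we get
$$(m-N)(1-O(\varepsilon))\le O(m^2\sqrt\varepsilon).$$
This is the claimed bound on the distortion. Taking $N=m-1\ge3$ in Theorem 1(a) then gives $\rho(\Lambda)=m$. ∎

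## References

- A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.* 51, 2018.
- E. Baranovskii and V. Grishukhin. Non-rigidity degree of a lattice and rigid lattices. *European J. Combin.* 22, 2001.
- R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37, 2019.
- J. H. Conway and N. J. A. Sloane. Low-dimensional lattices VI: Voronoi reduction of three-dimensional lattices. *Proc. R. Soc. Lond. A* 436, 1992.
- V. Danilov and V. Grishukhin. Maximal unimodular systems of vectors. *European J. Combin.* 20, 1999.
- J. Delon and A. Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM J. Imaging Sci.* 13, 2020.
- R. M. Erdahl. Zonotopes, dicings, and Voronoi's conjecture on parallelohedra. *European J. Combin.* 20, 1999.
- R. M. Erdahl and S. S. Ryshkov. On lattice dicing. *European J. Combin.* 15, 1994.
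- J. D. Fehribach. Vector-space methods and Kirchhoff graphs for reaction networks. *SIAM J. Appl. Math.* 70, 2009.
- G. Godefroy and N. J. Kalton. Lipschitz-free Banach spaces. *Studia Math.* 159, 2003.
- S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334, 2006.
- A. Kratsios, V. Debarnot and I. Dokmanić. Small transformers compute universal metric embeddings. arXiv:2209.06788, 2022.
- N. Linial and A. Magen. Least-distortion Euclidean embeddings of graphs: products of cycles and expanders. *J. Combin. Theory Ser. B* 79, 2000.
- S. S. Ryshkov. On the structure of a primitive parallelohedron and Voronoi's last problem. *Russian Math. Surveys* 53, 1998.
- G. Voronoi. Nouvelles applications des paramètres continus à la théorie des formes quadratiques. Deuxième mémoire. *J. Reine Angew. Math.* 134, 1908.
- V. Zolotov. Finite flat spaces. arXiv:1712.08177, 2017.
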